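# Joint Improvement in Verifier-Gated Distillation from a Single Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy Distillation with Verifiable Reward (OPDVR) lets a verifier decide which parts of a teacher's feedback reach the student. Lin et al. (2026) proved that, for a soft-value teacher, its mirror update never lowers task success, and never raises the KL divergence to the teacher when the step size is at most $1/2$. Their proof differentiates both objectives along a path of policies and bounds the resulting covariances. We give a shorter proof that compares the old and new policies directly. Summing one inequality over actions shows that **the gain in expected value bounds the symmetrized KL divergence of the update**. Both guarantees and both strictness statements follow from this bound. A separate appendix refines the argument to step sizes up to $4/5$ and shows that this constant is optimal.

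## 1 Introduction

On-policy distillation gives a student feedback on every token it generates, while a verifier reports whether the finished response is correct. OPDVR (Lin et al., 2026) combines the two by keeping the teacher's signal only when its sign agrees with the verifier. Its main theoretical guarantee is the joint improvement theorem (Theorem A.2 of that paper), which says that one population update serves both the verifier and the teacher.

The theorem concerns only two students, $p$ and its update $p^+$. However, the original proof, which is the only one we know of, passes through a continuum of them. It joins $p$ to $p^+$ by an exponential path and differentiates the normalizer, the expected value and the teacher KL along it. It then controls the derivatives with two covariance inequalities, obtained by comparing independent pairs of actions.

In this work, we replace the path and the covariances with **one inequality between $p$ and $p^+$**. The update moves probability from actions below a value threshold to actions above it, and each log-probability changes by at most a fixed multiple of the action's distance from that threshold. A single sum turns this observation into a lower bound on the value gain. The sign of the gain gives task improvement, and its size gives teacher improvement. Both are strict whenever the policy moves.

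## 2 Related Work

**Distillation with Verifier Feedback.** The setting and the theorem are due to Lin et al. (2026). We keep two elementary steps of their proof and derive both again: the slope bound for the gate, and the telescoping sum over time, which goes back to Kakade and Langford (2002). Later analyses treat other updates. Xu et al. (2026) study reward-aligned reweighting, and Sabbaghi et al. (2026) prove reward improvement for advantage-weighted distillation.

**Monotone Reweighting.** Reweighting a policy by an increasing function of its action values is known to improve it (Wang et al., 2018; Sarafian et al., 2018, Corollary 2.1.1). Subtracting the threshold at which two distributions cross is a classical way to prove such comparisons. We use this device together with a Lipschitz bound, so that it also controls the divergence to the teacher.

**Mirror Descent.** Comparing the endpoints of a step through the three-point identity is standard (Chen and Teboulle, 1993; Bauschke et al., 2017), and the equality in (6) below is an instance. When the exponent of the update is linear in the action value, the value gain is exactly proportional to the symmetrized KL divergence; see, for example, the survey arXiv:2612.11873, Appendix D.5. Our inequality (5) is the counterpart of that identity for the nonlinear OPDVR gate.

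## 3 Preliminaries

**Setup.** Prompts and actions range over finite sets. A prompt $s_1$ is drawn from a fixed distribution, and actions $a_1,\dots,a_H$ extend it to prefixes $s_2,\dots,s_{H+1}$. Prefixes record the time, and responses that stop early are padded. The verifier returns $Y=Y(s_{H+1})\in\{0,1\}$. The student $p$ and the teacher $T$ give every action positive probability. Write

$$
J(p)=\Pr\nolimits_p(Y=1),\qquad V^p(s)=\Pr\nolimits_p(Y=1\mid s),\qquad Q^p(s,a)=\Pr\nolimits_p(Y=1\mid s,a).
$$

We use the fact that $D_{\mathrm{KL}}(r\Vert r')=\sum_a r(a)\log\frac{r(a)}{r'(a)}$ is nonnegative and vanishes only when $r=r'$.

**Mirror update.** Let $z(s,a)=\log\frac{T(a\mid s)}{p(a\mid s)}$ and $[x]_+=\max\{x,0\}$. OPDVR gives a token the reward $Y[z]_+-(1-Y)[-z]_+$, whose mean given $(s,a)$ is

$$
\bar c=Q^p[z]_+-(1-Q^p)[-z]_+ . \tag{1}
$$

For a step size $\eta>0$, the new student is defined at all reachable prefixes by

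$$
p^+(a\mid s)=\frac{p(a\mid s)\,e^{\eta\bar c(s,a)}}{\sum_{a'}p(a'\mid s)\,e^{\eta\bar c(s,a')}} . \tag{2}
$$

## 4 Theoretical Analysis

**Assumption 1 (Soft-value teacher).** Each reachable prefix $s$ has a number $\beta_s>0$ for which

$$
T(a\mid s)=\frac{p(a\mid s)\,e^{\beta_sQ^p(s,a)}}{Z_s},\qquad Z_s=\sum_a p(a\mid s)\,e^{\beta_sQ^p(s,a)} .
$$

**Theorem 4.1 (Joint improvement; Lin et al., 2026).** *Suppose that Assumption 1 holds.*

*(i) For all $\eta>0$, we have $J(p^+)\ge J(p)$.*

*(ii) For $0<\eta\le1/2$ and each reachable prefix $s$,*

$$
D_{\mathrm{KL}}\bigl(p^+(\cdot\mid s)\Vert T(\cdot\mid s)\bigr)\le D_{\mathrm{KL}}\bigl(p(\cdot\mid s)\Vert T(\cdot\mid s)\bigr).
$$

*Suppose also that $p$ visits with positive probability a prefix $s$ where $Q^p(s,\cdot)$ is not constant. Then (i) is strict, and (ii) is strict at $s$.*

## 5 Proof of Theorem 4.1

We work at one reachable prefix $s$, omit it from the notation, and write $Q=Q^p(s,\cdot)$. The value gain at this prefix is

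$$
\Delta=\Delta(s)=\sum_a\bigl(p^+(a)-p(a)\bigr)Q(a).
$$

**The single inequality.** Put $b=\beta^{-1}\log Z$, which lies in $[0,1]$ because $0\le Q\le1$. Then $z=\beta(Q-b)$, so (1) reads $\bar c=\beta h(Q)$ with

$$
h(q)=q[q-b]_+-(1-q)[b-q]_+,\qquad 0\le q\le1 .
$$

This continuous function has slope $q+(q-b)$ for $q>b$ and slope $(1-q)+(b-q)$ for $q<b$. Both slopes lie in $(0,2]$, so $h$ is strictly increasing and $2$-Lipschitz.

The denominator in (2) is an average of values of $e^{\eta\beta h}$. By the intermediate value theorem, it equals $e^{\eta\beta h(m)}$ for some $m\in[0,1]$. Hence

$$
\log\frac{p^+}{p}=\eta\beta\bigl(h(Q)-h(m)\bigr). \tag{3}
$$

At each action, $p^+-p$, $\log(p^+/p)$ and $Q-m$ therefore have the same sign, and the Lipschitz bound gives

$$
(p^+-p)\log\frac{p^+}{p}\le2\eta\beta\,(p^+-p)(Q-m). \tag{4}
$$

Sum over actions. Since $p^+-p$ sums to zero, $m$ drops out:

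$$
\boxed{\,D_{\mathrm{KL}}(p^+\Vert p)+D_{\mathrm{KL}}(p\Vert p^+)\le2\eta\beta\,\Delta .\,} \tag{5}
$$

In particular, $\Delta\ge0$.

**(i) Task success.** Generate a response with $p^+$. Given $s_t$, the increment $V^p(s_{t+1})-V^p(s_t)$ has mean $\sum_a p^+Q-\sum_a pQ=\Delta(s_t)$. Since $V^p(s_1)$ has mean $J(p)$ and $V^p(s_{H+1})=Y$,

$$
J(p^+)-J(p)=\mathbb E_{p^+}\sum_{t=1}^H\Delta(s_t)\ge0 .
$$

**(ii) Teacher KL.** Substitute $\log T=\log p+\beta Q-\log Z$, and then apply (5) with $2\eta\le1$:

$$
D_{\mathrm{KL}}(p\Vert T)-D_{\mathrm{KL}}(p^+\Vert T)=\beta\Delta-D_{\mathrm{KL}}(p^+\Vert p)\ge D_{\mathrm{KL}}(p\Vert p^+)\ge0 . \tag{6}
$$

**Strictness.** If $Q$ is not constant at $s$, then $p^+\ne p$ by (3). So the last inequality in (6) is strict, and $\Delta(s)>0$ by (5). If $p$ visits $s$ with positive probability, so does the fully supported policy $p^+$, and hence $J(p^+)>J(p)$. $\square$

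## 6 Conclusion

We derived the full joint improvement theorem for OPDVR from one inequality summed over actions. The same inequality quantifies the improvement: the teacher KL falls by at least $D_{\mathrm{KL}}(p\Vert p^+)$. As in the original theorem, the result concerns one exact population step under Assumption 1.

## A The Optimal Step-Size Range

This appendix strengthens Theorem 4.1 and is not needed for its proof. Inequality (4) uses only those chords of $h$ that end at the threshold $m$. Locating $m$ therefore improves the constant.

### A.1 Improvement up to Step Size 4/5

**Proposition A.1 (Larger steps).** *Part (ii) of Theorem 4.1, including strictness, holds for $0<\eta\le4/5$.*

*Proof.* Put $L=1/\eta\ge5/4$. It suffices to show that

$$
|h(q)-h(m)|\le L\,|q-m|\qquad\text{for all }q\in[0,1]. \tag{7}
$$

Indeed, (4) and (5) then hold with $\beta$ in place of $2\eta\beta$, which is all that (6) requires.

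Let $F(q)=h(q)-h(m)-L(q-b)$, so that $\log(p^+/T)=\eta\beta F(Q)$. Since $p^+$ and $T$ both sum to one, $F$ takes a nonpositive value and a nonnegative value on $[0,1]$. We deduce (7) from this property alone. Replacing $(q,b,m)$ by $(1-q,1-b,1-m)$ negates $h$ and $F$, so we may assume that $m\le b$.

We claim that $b-m\le L-1$. Suppose not, so that $0<L-b<1-m$. Choose $q$ with $F(q)\le0$. Then

$$
0<(1-m)(b-m)=-h(m)\le L(q-b)-h(q).
$$

For $q\le b$, the right side equals $(q-b)(L-1+q)\le0$. Hence $q>b$, and

$$
(1-m)(b-m)\le(q-b)(L-q)\le\frac{(L-b)^2}{4}<\frac{(1-m)^2}{4}.
$$

This gives $b-m<1/4\le L-1$, a contradiction.

Now take any $q\in[0,1]$. If $q\le b$, then $h(q)-h(m)=(q-m)(1-q+b-m)$, and the second factor lies in $[0,L]$ by the claim. If $q>b$, then $0\le h(q)-h(m)=q(q-b)+(1-m)(b-m)\le q-m$. This proves (7). $\square$

### A.2 Failure beyond Step Size 4/5

**Proposition A.2 (Sharpness).** *For every $\eta>4/5$, some process of horizon two satisfies Assumption 1 and has $D_{\mathrm{KL}}(p^+\Vert T)>D_{\mathrm{KL}}(p\Vert T)$ at its initial prefix.*

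*Proof.* Any values $Q(a)\in[0,1]$ can be realized at the initial prefix: after $a$, let the verifier accept a set of second actions to which the student gives probability $Q(a)$. Define $T$ by Assumption 1 and let $\beta\to\infty$. Entropies stay bounded, so $D_{\mathrm{KL}}(r\Vert T)=-\sum_a r(a)\log T(a)+O(1)$ uniformly in $r$.

*Case $\eta>1$.* Fix $\kappa\in(1,\eta)$, and take $Q=(0,1)$ and $p\propto(1,e^{-\beta\kappa})$. Here $\bar c=z$, so $T\propto(1,e^{\beta(1-\kappa)})$ and $p^+\propto(1,e^{\beta(\eta-\kappa)})$. Thus $D_{\mathrm{KL}}(p\Vert T)/\beta\to0$, while $D_{\mathrm{KL}}(p^+\Vert T)/\beta\to\kappa-1>0$.

*Case $4/5<\eta\le1$.* At $x=1/\eta-1\in[0,1/4)$,

$$
\Bigl(\frac34-x\Bigr)\Bigl(1-\frac{3\eta}4\Bigr)-\eta x=\frac{(5\eta-4)(4-\eta)}{16\eta}>0 .
$$

Fix a slightly larger $x<1/4$ for which the left side is still positive. Since $\eta(1+x)>1$, we can choose $\delta\in(0,x)$ and $\kappa$ with $\delta<\kappa<\eta\delta(1+x-\delta)$. Take

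$$
Q=\bigl(0,\ \delta,\ \tfrac34\bigr),\qquad p\propto\bigl(1,\ e^{-\beta\kappa},\ e^{-\beta(3/4-x)}\bigr).
$$

Then $T\propto(1,e^{\beta(\delta-\kappa)},e^{\beta x})$ and $b\to x$. The three values of $\beta^{-1}\log(p\,e^{\eta\bar c})$ converge to

$$
-\eta x,\qquad-\eta x+\eta\delta(1+x-\delta)-\kappa,\qquad-\Bigl(\frac34-x\Bigr)\Bigl(1-\frac{3\eta}4\Bigr).
$$

By our choices, the second exceeds the first, and the first exceeds the third. So $p^+$ concentrates on the second action, while $p$ concentrates on the first. Therefore

$$
\frac{D_{\mathrm{KL}}(p\Vert T)}{\beta}\to x,\qquad\frac{D_{\mathrm{KL}}(p^+\Vert T)}{\beta}\to x+\kappa-\delta>x .
$$

In both cases, any sufficiently large $\beta$ gives the required example. $\square$
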